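\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\DeclareMathOperator{\Div}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}_+}
\newcommand{\Cone}{\mathfrak{C}}
\newcommand{\Dt}{\frac{\mathbf{D}}{dt}}
\newcommand{\DDt}{\frac{\mathbf{D}^2}{dt^2}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Wasserstein-Fisher-Rao Curvature from Dirac Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{clancy2022} that the spline
cost of a smooth curve in Wasserstein-Fisher-Rao (WFR) space equals the mean
spline cost of its particles on the cone. We first show that the Leibniz rule
and torsion-freeness determine the covariant derivative on every
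flow-invariant set of measures. The Dirac masses form one such set, and that
set is the cone without its vertex. A single formula therefore gives both
accelerations, and the theorem follows by integration.
\end{abstract}

\section{Introduction}

Let $(\mu_t)_{t\in[0,1]}$ describe a population whose members move and
multiply. How much does this curve bend? Spline interpolation of measures
needs an answer, and there are two natural ones: the acceleration of the curve
in a space of measures, and the mean acceleration of its particles. Both were
studied for probability measures by \citet{chen2018}; see also
\citet{benamou2019}.

When the mass varies, one works in the space $\M$ of finite non-negative
measures on $\R^d$ with the WFR geometry
\citep{kondratyev2016,chizat2017,liero2018}. Its inner product and tangent
spaces are
\[
  \langle (v,\alpha),(w,\beta)\rangle_\mu
  =\int\big(\langle v,w\rangle+4\alpha\beta\big)\,d\mu,
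  \qquad
  T_\mu=\overline{\{(\nabla a,a): a\in C_c^\infty(\R^d)\}}^{L^2(\mu)},
\]
and a curve has velocity $(v_t,\alpha_t)\in T_{\mu_t}$ when
\begin{equation}\label{eq:ce}
  \partial_t\mu_t+\Div(v_t\mu_t)=4\alpha_t\mu_t .
\end{equation}

\citet[Theorems~2 and~6]{clancy2022} compute the acceleration in this geometry
and prove that the two answers agree; see also \citet{clancy2021}. Their proof
consists of two separate calculations. In $\M$, they find a one-parameter
family of derivatives obeying the Leibniz rule and check term by term that one
member has no torsion. On the cone, where the particles live, they compute the
Christoffel symbols, differentiate the flow equations, and compare the
spatial and radial components with the first result. \citet{saidi2026} start
from the same WFR formula, compute the connection of the cone as a warped
product, and identify the WFR derivative with the pullback of the Wasserstein
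derivative over the cone. A related picture is the Riemannian submersion from
the automorphism group of the cone in \citet{gallouet2018}.

These last two works place a larger space above $\M$. We instead look inside
it: a particle is a measure $r_t^2\delta_{x_t}$, and it solves
\eqref{eq:ce} with the same fields as $\mu_t$. We will 1) obtain the covariant
derivative by a symmetry argument that is valid for singular measures and
includes uniqueness; and 2) use that uniqueness to read off the acceleration
of a particle, which removes the second calculation altogether. No Christoffel
symbols, submersions or Wasserstein calculus are needed. The only outside
facts we use are standard ones about ordinary differential equations and the
defining properties of the Levi-Civita connection in finite dimensions.

\begin{remark}
The theorem of Clancy and Su\'arez concerns ``sufficiently smooth'' curves.
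Their acceleration formula contains the first derivatives of $(v,\alpha)$, and
their flow is built from bounded fields. Accordingly, write $C_b^k$ for the
functions with bounded continuous derivatives of orders $0,\dots,k$. We call
$\alpha$ a \emph{potential} if $(\nabla\alpha,\alpha)$ is $C_b^1$ on
$[0,1]\times\R^d$. A \emph{smooth curve} with potential $\alpha$ is a weakly
continuous distributional solution of \eqref{eq:ce} in $\M$ with
$v_t=\nabla\alpha_t$. The measures need not have densities, moments or compact
support. The bounds are relaxed at the end of Appendix~\ref{app:main}.
\end{remark}

\section{The Covariant Derivative}

In this section, we express the geometry through one product on functions and
state the covariant derivative in its terms. For $a,b\in C_b^1(\R^d)$, put
\[
  V_a=(\nabla a,a),\qquad
  F_a(\mu)=\int a\,d\mu,\qquad
  a\star b=\langle\nabla a,\nabla b\rangle+4ab .
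\]
The product $\star$ is commutative, though not associative. The vectors $V_a$
lie in $T_\mu$ for every $\mu$, and along a smooth curve \eqref{eq:ce}
reads\footnote{Both statements pass from compactly supported smooth functions
to $C_b^1$ by cutting off and mollifying, since the masses are bounded. The
right side of \eqref{eq:weak} is continuous in $t$, so the identity holds at
every time.}
\begin{equation}\label{eq:weak}
  \frac{d}{dt}\int c_t\,d\mu_t
  =\int(\partial_t c_t+\alpha_t\star c_t)\,d\mu_t,
  \qquad c\in C_b^1([0,1]\times\R^d).
\end{equation}
It is solved by the characteristics
\begin{equation}\label{eq:ode}
  \dot x_t=\nabla\alpha_t(x_t),\qquad \dot r_t=2r_t\,\alpha_t(x_t).
\end{equation}
The \emph{flow maps} $(X_t(x),R_t(x))$ are the solution of \eqref{eq:ode}
starting from $(x,1)$. The following fact is known
\citep[Proposition~3.6]{maniglia2007}; we include the usual duality proof.

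\begin{restatable}{prop}{flowprop}\label{prop:flow}
For each $\mu_0\in\M$ and each potential $\alpha$, exactly one smooth curve
with potential $\alpha$ starts from $\mu_0$, namely
$\mu_t=(X_t)_\#(R_t^2\mu_0)$.
\end{restatable}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

Let $V_aF(\mu)$ denote the initial derivative of a functional $F$ along the
curve from $\mu$ with time-independent potential $a\in C_b^2(\R^d)$. By
\eqref{eq:weak},
\begin{equation}\label{eq:key}
  V_aF_b=F_{a\star b}=\langle V_a,V_b\rangle ,
\end{equation}
so $V_b$ is the gradient of $F_b$. As in \citet{gigli2012} and
\citet{clancy2022}, Lie brackets are tested on these functionals:
$[V_a,V_b]$ is the tangent vector such that
\begin{equation}\label{eq:bracket}
  \langle[V_a,V_b],V_c\rangle
  =V_aV_bF_c-V_bV_aF_c
  =F_{a\star(b\star c)-b\star(a\star c)},
  \qquad a,b,c\in C_b^2(\R^d).
\end{equation}
It is unique because the $V_c$ are dense in $T_\mu$. It exists because the
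commutator of the first-order operators $\nabla a\cdot\nabla+4a$ and
$\nabla b\cdot\nabla+4b$ is $w\cdot\nabla$, where
$w=\nabla^2b\,\nabla a-\nabla^2a\,\nabla b$ is bounded. Thus
$[V_a,V_b]=\mathcal P_\mu(w,0)$, with $\mathcal P_\mu$ the orthogonal
projection onto $T_\mu$.

Call $\mathcal S\subseteq\M$ \emph{invariant} if smooth curves that start in
$\mathcal S$ stay there. A \emph{covariant derivative on $\mathcal S$} assigns
vectors $\Dt V_{\beta_t}\in T_{\mu_t}$ to each smooth curve $(\mu_t,\alpha_t)$
in $\mathcal S$ and each potential $\beta$. If $\beta_t=b$ is constant in
time, this vector must depend only on $b$, $a=\alpha_t$ and $\mu=\mu_t$, and
is written $\nabla_{V_a}V_b(\mu)$. We impose the two usual conditions.
\begin{enumerate}
\item \textbf{Leibniz rule.} For all potentials $\beta,\gamma$,
\begin{equation}\label{eq:P1}
  \frac{d}{dt}\langle V_{\beta_t},V_{\gamma_t}\rangle_{\mu_t}
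  =\Big\langle \Dt V_{\beta_t},V_{\gamma_t}\Big\rangle_{\mu_t}
  +\Big\langle V_{\beta_t},\Dt V_{\gamma_t}\Big\rangle_{\mu_t}.\tag{P1}
\end{equation}
\item \textbf{Torsion-freeness.} For all $a,b\in C_b^2(\R^d)$, at every point
of $\mathcal S$,
\begin{equation}\label{eq:P2}
  \nabla_{V_a}V_b-\nabla_{V_b}V_a=[V_a,V_b].\tag{P2}
\end{equation}
\end{enumerate}
The acceleration of the curve is $\DDt\mu_t=\Dt V_{\alpha_t}$.

\begin{restatable}{theorem}{covthm}\label{thm:cov}
Every invariant set, in particular $\M$, carries exactly one covariant
derivative:
\[
  \Dt V_{\beta_t}
  =V_{\partial_t\beta_t+\frac12\alpha_t\star\beta_t}
   +\tfrac12[V_{\alpha_t},V_{\beta_t}].
\]
Hence a smooth curve with potential $\alpha$ has acceleration $V_{h_t}$, where
$h_t=\partial_t\alpha_t+\frac12\alpha_t\star\alpha_t$.
\end{restatable}
\begin{proof}
See Appendix~\ref{app:cov}.
\end{proof}

Writing out $V_{h_t}=(\nabla h_t,h_t)$ with $v_t=\nabla\alpha_t$ gives the
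formula of \citet[Theorem~2]{clancy2022},
\begin{equation}\label{eq:explicit}
  \DDt\mu_t=
  \begin{pmatrix}
    \partial_tv_t+\nabla v_t\cdot v_t+4\alpha_tv_t\\
    \partial_t\alpha_t+\frac12|\nabla\alpha_t|^2+2\alpha_t^2
  \end{pmatrix}.
\end{equation}

We borrow the use of $V_a$ and $F_a$ from the Wasserstein calculation of
\citet{lott2008}, revisited by \citet{ding2021}. The splitting into half a
gradient and half a bracket is Koszul's formula for gradient fields, and the
commutator $(w,0)$ appears in \citet{gallouet2018}. The point of
Theorem~\ref{thm:cov} is that it holds on every invariant set, however small.

\section{E-Costs and P-Costs}

In this section, we apply Theorem~\ref{thm:cov} to single particles and deduce
the main result.

\subsection{The Cone as a Set of Measures}

The cone $\Cone$ is obtained from $\R^d\times[0,\infty)$ by collapsing
$\{r=0\}$ to a vertex. Away from the vertex it has the Riemannian metric
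$r^2|dx|^2+dr^2$. For a path $z_t=(x_t,r_t)$ we write
$\ddot z_t=\nabla_{\dot z_t}\dot z_t$ for its Levi-Civita acceleration and
$|\ddot z_t|$ for the length of this vector in the cone metric. A path resting
at the vertex has acceleration zero. A measure $\lambda$ on $\Cone$ is a
\emph{lift} of the measure $\mathfrak P\lambda$ on $\R^d$ defined by
\[
  \int f\,d\mathfrak P\lambda=\int r^2f(x)\,d\lambda(x,r).
\]

It is well known that $(x,r)$ represents the measure $r^2\delta_x$
(\citealp{liero2016}; \citealp[Section~2.3]{gallouet2018}). By
Proposition~\ref{prop:flow}, the set
\[
  \mathcal D=\{r^2\delta_x: x\in\R^d,\ r>0\}
\]
is invariant. The Levi-Civita derivative of the cone obeys the Leibniz rule
and has no torsion, so it must be the derivative that Theorem~\ref{thm:cov}
gives on $\mathcal D$. This is the main step of the proof below.

\subsection{Equality of the Costs}

Let $\Omega_\Cone$ be the space of paths in $\Cone$, and let $e_t(z)=z_t$. The
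\emph{$E$-cost} of a curve $(\mu_t)$ and the \emph{$P$-cost} of a probability
measure $P$ on $\Omega_\Cone$ are, respectively,
\[
  \int_0^1\Big\|\DDt\mu_t\Big\|_{\mu_t}^2dt
  \qquad\text{and}\qquad
  \int\!\!\int_0^1|\ddot z_t|^2\,dt\,dP(z).
\]
$E$-splines minimize the first with $\mu_t$ prescribed at the knot times.
$P$-splines minimize the second with $\mathfrak P[(e_t)_\#P]$ prescribed
there. The main result is \citet[Theorem~6]{clancy2022}.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
The flow maps of a smooth curve $(\mu_t)$ induce a probability measure $P$ on
$\Omega_\Cone$ such that, for every $t\in[0,1]$,
\[
  \mathfrak P[(e_t)_\#P]=\mu_t
  \qquad\text{and}\qquad
  \int|\ddot z_t|^2\,dP(z)=\Big\|\DDt\mu_t\Big\|_{\mu_t}^2 .
\]
In particular, the $P$-cost of $P$ equals the $E$-cost of $(\mu_t)$.
\end{restatable}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Every smooth competitor for the $E$-spline problem thus yields a competitor
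for the $P$-spline problem with the same cost, so the second problem relaxes
the first.

\appendix

\section{The flow maps}\label{app:flow}

\flowprop*
\begin{proof}
In \eqref{eq:ode} the coefficients are $C_b^1$ and the equation for $r$ is
linear. Solutions therefore exist on all of $[0,1]$, are $C^2$, and keep $r$
positive if it starts positive. Along any of them, the chain rule gives
\begin{equation}\label{eq:chain}
  \frac{d}{dt}\big[r_t^2c_t(x_t)\big]
  =r_t^2\,(\partial_tc_t+\alpha_t\star c_t)(x_t).
\end{equation}
Integrating over the initial position against $\mu_0$ shows that
$(X_t)_\#(R_t^2\mu_0)$ satisfies \eqref{eq:weak}. It is weakly continuous by
dominated convergence.

For uniqueness, fix $s\in[0,1]$ and $f\in C_c^\infty(\R^d)$. Let $c_t(x)$ be
the value of $r_s^2f(x_s)$ on the solution that passes through $(x,1)$ at time
$t$. Then $c\in C_b^1$, by differentiable dependence on initial data and
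Gr\"onwall's lemma. By linearity in $r$, every solution satisfies
$r_t^2c_t(x_t)=r_s^2f(x_s)$ for all $t$, so \eqref{eq:chain} gives
$\partial_tc_t+\alpha_t\star c_t=0$. For any smooth curve with potential
$\alpha$, \eqref{eq:weak} now yields
\[
  \int f\,d\mu_s=\int c_0\,d\mu_0=\int R_s^2\,f(X_s)\,d\mu_0. \qedhere
\]
\end{proof}

\section{Existence and uniqueness of the covariant derivative}\label{app:cov}

\covthm*
\begin{proof}
\emph{Existence.} Define $\Dt$ by the formula. Its values are tangent, as
$\partial_t\beta_t+\frac12\alpha_t\star\beta_t\in C_b^1(\R^d)$. It satisfies
\eqref{eq:P2} because $\star$ is symmetric and the Lie bracket is
antisymmetric. Omitting the index $t$, \eqref{eq:key} and \eqref{eq:bracket}
give
\[
  \Big\langle\Dt V_\beta,V_\gamma\Big\rangle_{\mu}
  =\int\Big((\partial_t\beta)\star\gamma
   +\tfrac12\alpha\star(\beta\star\gamma)
   +\tfrac12\big\{\gamma\star(\alpha\star\beta)
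                 -\beta\star(\alpha\star\gamma)\big\}\Big)\,d\mu .
\]
Exchange $\beta$ and $\gamma$ and add. The terms in braces cancel, leaving the
right side of \eqref{eq:weak} for $c=\beta\star\gamma$. This is \eqref{eq:P1}.

\emph{Uniqueness.} We use the classical argument. Given two covariant
derivatives on $\mathcal S$ and a point $\mu\in\mathcal S$, set
\[
  K(a,b,c)=\langle\nabla_{V_a}V_b-\nabla'_{V_a}V_b,\,V_c\rangle_\mu,
  \qquad a,b,c\in C_b^2(\R^d).
\]
By \eqref{eq:P2}, $K$ is symmetric in $a,b$. The curve from $\mu$ with
potential $a$ stays in $\mathcal S$, and \eqref{eq:P1} along it shows that $K$
is antisymmetric in $b,c$. Hence $K(a,b,c)=-K(b,c,a)$, and three applications
give $K=-K$. Since the $V_c$ are dense, $\nabla=\nabla'$. Time-dependent
fields are then determined by \eqref{eq:P1} with $\gamma_t=c$:
\begin{equation}\label{eq:dual}
  \Big\langle\Dt V_{\beta_t},V_c\Big\rangle_{\mu_t}
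  =\frac{d}{dt}\langle V_{\beta_t},V_c\rangle_{\mu_t}
   -\langle V_{\beta_t},\nabla_{V_{\alpha_t}}V_c\rangle_{\mu_t}.
\end{equation}

Finally, the Lie bracket vanishes when $\beta=\alpha$, which leaves $V_{h_t}$.
\end{proof}

\begin{remark}
In components, with $u_t=\nabla\beta_t$, the theorem reads
\[
  \Dt\begin{pmatrix}u_t\\ \beta_t\end{pmatrix}
  =\mathcal P_{\mu_t}\begin{pmatrix}
    \partial_tu_t+\nabla u_t\cdot v_t+2\alpha_tu_t+2\beta_tv_t\\
    \partial_t\beta_t+\frac12\langle u_t,v_t\rangle+2\alpha_t\beta_t
  \end{pmatrix},
\]
which is the operator of \citet[Appendix~A]{clancy2022}. It does not depend on
the choice of potentials. Indeed, $\alpha$ enters only through the vector
$V_{\alpha_t}\in T_{\mu_t}$, which the curve determines by \eqref{eq:weak},
and \eqref{eq:dual} shows that $\beta$ enters only through the field
$t\mapsto V_{\beta_t}\in T_{\mu_t}$.
\end{remark}

\section{Proof of the equality of costs}\label{app:main}

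\mainthm*
\begin{proof}
\emph{One particle.} Identify $(x,r)$, for $r>0$, with
$r^2\delta_x\in\mathcal D$. The space $T_{r^2\delta_x}$ is $\R^d\times\R$ with
$\|(v,\theta)\|^2=r^2(|v|^2+4\theta^2)$, so $(v,\theta)\mapsto(v,2r\theta)$
maps it isometrically onto the tangent space of the cone. Under this
identification, $F_c$ is the function $r^2c(x)$ and $V_a$ is the vector field
$(\nabla a,2ra)$. By Proposition~\ref{prop:flow}, the smooth curves in
$\mathcal D$ are the solutions of \eqref{eq:ode}, that is, of
$\dot z_t=V_{\alpha_t}(z_t)$. So $V_aF_c$ is an ordinary directional
derivative, \eqref{eq:key} says that $V_c$ is the gradient of $F_c$ on the
cone, and \eqref{eq:bracket} defines the ordinary Lie bracket.

The Levi-Civita derivative of the cone is therefore a covariant derivative on
$\mathcal D$. By the uniqueness in Theorem~\ref{thm:cov}, every solution of
\eqref{eq:ode} with $r>0$ has $\ddot z_t=V_{h_t}(z_t)$, and so
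\begin{equation}\label{eq:particle}
  |\ddot z_t|^2=r_t^2\,(h_t\star h_t)(x_t).
\end{equation}
This also holds for the path resting at the vertex, where both sides vanish.

\emph{Integration.} Let $\lambda$ be any probability measure lifting $\mu_0$.
With $m=\mu_0(\R^d)$, one may take $(\mu_0/m)\otimes\delta_{\sqrt m}$ if
$m>0$, and the unit mass at the vertex if $m=0$. Let $P$ be the image of
$\lambda$ under the continuous map sending $(x,r)$ to the path
$z_t=(X_t(x),rR_t(x))$, which solves \eqref{eq:ode}. For Borel $f\ge0$,
Proposition~\ref{prop:flow} gives
\[
  \int r_t^2f(x_t)\,dP(z)=\int R_t^2\,f(X_t)\,d\mu_0=\int f\,d\mu_t ,
\]
which is the first assertion. Taking $f=h_t\star h_t$, and using
\eqref{eq:particle} and Theorem~\ref{thm:cov} on $\M$, we get
\[
  \int|\ddot z_t|^2\,dP(z)=\int h_t\star h_t\,d\mu_t
  =\|V_{h_t}\|_{\mu_t}^2=\Big\|\DDt\mu_t\Big\|_{\mu_t}^2 .
\]
Integrating in $t$ and applying Tonelli's theorem equates the costs.
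\end{proof}

\begin{remark}
Identity \eqref{eq:particle} needs no global bounds, since $\alpha$ can be cut
off outside a ball containing the trajectory in its interior. Thus, with
\eqref{eq:explicit} read as the acceleration, Theorem~\ref{thm:main} holds
whenever $(\nabla\alpha,\alpha)$ is $C^1$, the flow exists on $[0,1]$, and
$\mu_t=(X_t)_\#(R_t^2\mu_0)$. The common cost may then be infinite.
\end{remark}

\end{document}
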